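\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ndn}{\ensuremath{\langle n,d,n\rangle}}
\newcommand{\dnd}{\ensuremath{\langle d,n,d\rangle}}
\newcommand{\nnn}{\ensuremath{\langle n,n,n\rangle}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Faster Rectangular Matrix Multiplication over Semirings\\ in the Low-Bandwidth Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

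\begin{document}

\maketitle

\begin{abstract}
We give faster algorithms for dense matrix multiplication in the low-bandwidth model. Here $n$ machines with unlimited local computation share the input and output evenly, and each machine sends and receives one $O(\log n)$-bit message per round. Let $\langle a,b,c\rangle$ stand for the product of an $a\times b$ and a $b\times c$ matrix.

Gupta, Suomela, and Vahidi settled the complexity of $\langle n,d,n\rangle$ over semirings for $d\le\sqrt n$. For $\sqrt n\le d\le n$ their upper bound is $O(d^{2/3}n^{2/3})$ rounds, and for $\langle d,n,d\rangle$ it is $O(d^{4/3}+\log n)$ rounds.

We improve both bounds. For every constant $\varepsilon>0$ and every semiring with $n^{O(1)}$ elements, we solve $\langle n,d,n\rangle$ deterministically in $O(n^{\varepsilon}(d^{1/2}n^{3/4}+d^{2/3}n^{11/18}))$ rounds when $\sqrt n\le d\le n$, and $\langle d,n,d\rangle$ in $O(n^{\varepsilon}(d^{5/4}+d^{4/3}n^{-1/18}))$ rounds when $d\le n$. The savings are polynomial once $d\ge n^{1/2+\Omega(1)}$ and $d\ge n^{\Omega(1)}$, respectively.

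For square matrices the exponent drops from $4/3$ to $23/18+\varepsilon$. In the congested clique this gives $O(n^{5/18+\varepsilon})$ rounds for such products, and for exact all-pairs shortest paths with polynomially bounded nonnegative integer weights. The algorithms exchange encodings of the matrix entries, and they do not use fast matrix multiplication.
\end{abstract}

\section{Introduction}

This paper is about the amount of communication that is needed to multiply dense matrices when the entries come from a semiring, so that subtraction is not available.

\subsection{Setting and Prior Work}

\subparagraph{Congested clique.}
In the congested clique, each pair of the $n$ machines can exchange $O(\log n)$ bits per round. Censor-Hillel et al.~\cite{CKK} multiply $n\times n$ matrices over a semiring in $O(n^{1/3})$ rounds. They view the $n^3$ elementary products as a cube, cut it into $n$ subcubes, and give one subcube to each machine. Repeated squaring then solves exact weighted all-pairs shortest paths (APSP) in $O(n^{1/3}\log n)$ rounds. Over fields they obtain $O(n^{1-2/\omega+\eps})$ rounds, where $\omega$ is the matrix multiplication exponent. Rectangular products over fields were treated by Le Gall~\cite{LeGall}, and sparse products over semirings by Censor-Hillel, Leitersdorf, and Turner~\cite{CLT}.

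\subparagraph{Low-bandwidth model.}
The low-bandwidth model allows only one message per machine and round, so the square semiring bound becomes $O(n^{4/3})$. Our starting point is the work of Gupta, Suomela, and Vahidi~\cite{GSV} on the shapes \ndn{} and \dnd{}, with $d\le n$. For $d\le\sqrt n$ they show that \ndn{} has complexity $\Theta(d\sqrt n)$. For larger $d$ they have an upper bound of $O(d^{2/3}n^{2/3})$, derived from~\cite{CLT}, and a lower bound of $\Omega(n)$. They solve \dnd{} in $O(d^{4/3}+\log n)$ rounds. They also ask for conditional lower bounds that match the upper bound for $d\ge\sqrt n$, and they point to \dnd{} as the main gap.

\subparagraph{Recent developments.}
The bound $\omega\le 9/4$~\cite{OpenAI} brings square multiplication over fields down to $O(n^{10/9+\eps})$ rounds, and sparse semiring multiplication has also become faster~\cite{GSV2}. For dense semiring products, the comparison table of~\cite{GSV2} (November 2026) still lists $O(n^{4/3})$.

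In the centralized setting, Alman and Vassilevska Williams~\cite{AV} have given a truly subcubic algorithm for the min-plus product. Bringmann and Gorbachev~\cite{BG} have unified this with the recent algorithms for hypercliques. These results bound running time, and they do not address arbitrary semirings. We do not use them, although they suggest that cancellation can help in problems that have no subtraction of their own.

\subsection{Our Contributions}

\subparagraph{Problem setting.}
We keep the setting of~\cite{GSV}. The semiring is known to all machines, and each of its elements fits in a message; that is, it has $n^{O(1)}$ elements. Inputs and outputs follow any fixed balanced distribution. Local computation is free.

\subparagraph{Results.}
Table~\ref{tab:results} lists our bounds, which are proved in Theorems~\ref{thm:ndn} and~\ref{thm:dnd}. All algorithms are deterministic.

\begin{table}[t]
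\centering
\caption{Rounds in the low-bandwidth model, over semirings with $n^{O(1)}$ elements. The constant $\eps>0$ is arbitrary.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Task & Range & Upper bound in~\cite{GSV} & This work\\
\midrule
\ndn & $n^{1/2}\le d\le n^{5/6}$ & $O(d^{2/3}n^{2/3})$ & $O(d^{1/2}n^{3/4+\eps})$\\
\ndn & $n^{5/6}\le d\le n$ & $O(d^{2/3}n^{2/3})$ & $O(d^{2/3}n^{11/18+\eps})$\\
\midrule
\dnd & $d\le n^{2/3}$ & $O(d^{4/3}+\log n)$ & $O(d^{5/4}n^{\eps})$\\
\dnd & $n^{2/3}\le d\le n$ & $O(d^{4/3}+\log n)$ & $O(d^{4/3}n^{-1/18+\eps})$\\
\midrule
\nnn & & $O(n^{4/3})$ & $O(n^{23/18+\eps})$\\
\bottomrule
\end{tabular}
\end{table}

For \ndn{}, the improvement begins at the phase transition $d=\sqrt n$ found in~\cite{GSV}. Just above it, the upper bound now grows as $d^{1/2}$ instead of $d^{2/3}$. Thus, for $d=n^x$ with $0<x\le1$, the exponent of the upper bound in~\cite{GSV} is optimal exactly when $x\le1/2$. For \dnd{}, we improve the exponent for every $x>0$.

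The square case also gives $O(n^{5/18+\eps})$ rounds in the congested clique. This applies to the same semirings, and to exact APSP with polynomially bounded nonnegative integer weights (Corollary~\ref{cor:clique}). Note that $5/18<0.2778$.

We do not improve the bounds over fields, where fast matrix multiplication remains better, and we do not claim that our exponents are optimal.

\subsection{Techniques}

A machine that holds $K$ blocks of each matrix can take part in at most $K^{3/2}$ block products. This is the source of the exponent $4/3$. In our algorithm a machine receives about $K$ \emph{encoded} blocks, and it contributes to $K^2$ block products.

\subparagraph{Counting.}
We first solve a counting problem. Given a predicate $f$ and matrices $A,B,C$, we count for each $(i,k)$ the indices $j$ with $f(A_{ij},B_{jk},C_{ik})=1$. Entries have polylogarithmically many bits, so $f$ is a polynomial of polylogarithmic degree in these bits.

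We pack $K$ blocks into one multivariate polynomial, whose values at $K$ \emph{labels} are the blocks. Each block product moves through a sequence of machines. For each of its three blocks, these machines hold evaluations along a low-degree curve through the label of that block. They apply $f$ to the evaluations, and interpolation recovers the true value.

Decoding along curves goes back to Beaver and Feigenbaum~\cite{BF}. It also underlies Lagrange coded computing~\cite{LCC} and the tree evaluation algorithm of Cook and Mertz~\cite{CM}. The main work here is to arrange that all three curves visit the same machines, while each machine receives few evaluations. This takes three ingredients.
\begin{enumerate}
\item \emph{A placement in characteristic two} (Section~\ref{sec:placement}). A block product moves by the shift $\beta\cdot(x,y,xy)$, where $x,y$ are vectors and $\beta$ is a binary mask. Over $\F_2$ the four points $(x,y,xy)$ form a tetrahedron, the smallest example in the joints problem; see, e.g.,~\cite{YZ}. The placement needs $\beta^2=\beta$.
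\item \emph{Curves from binary masks} (Section~\ref{sec:curves}). We show that masks can imitate motion along a low-degree curve if the dimension is roughly doubled. The lemma is in the spirit of bilinear multiplication in extension fields~\cite{CC}. Its use of the trace polynomial resembles the repair of Reed--Solomon codes~\cite{GW}.
\item \emph{Lifting} (Section~\ref{sec:encoding}). Characteristic two alone would give only parities. We get exact counts by working modulo a power of two and sending Taylor coefficients. Derivatives were used with curve decoding by Woodruff and Yekhanin~\cite{WY}.
\end{enumerate}

\subparagraph{From counts to sums.}
We then show that a sum in any commutative monoid of polynomial size is determined by polylogarithmically many adaptive counting queries (Section~\ref{sec:monoid}). The proof combines three known tools. These are the subset-sum pigeonhole argument of Eisenbrand and Shmonin~\cite{ES}, inference from a small sample as in Kane, Lovett, and Moran~\cite{KLM}, and the Steinitz lemma as used in integer programming~\cite{EW}.

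\subsection{Discussion}

\paragraph{Comparison with lower bounds for conventional algorithms.}
The bounds $d^{2/3}n^{2/3}$ and $d^{4/3}$ are optimal for algorithms in which every elementary product is computed by some machine~\cite{ITT,ABGKR}. Our algorithms are outside this class, since they operate on the bits that represent the semiring elements. For $d\le\sqrt n$, the results of~\cite{GSV} show that leaving the class does not help. We show that it does help for polynomially larger $d$. We rely heavily on free local computation, and the algorithms are not meant to be practical.

\paragraph{Comparison with the conditional lower bounds.}
The conditional semiring bounds of~\cite{GSV} are $\Omega(d^{14/9}/n^{2/9})$ for \ndn{} and $\Omega(d^2/n^{2/3})$ for \dnd{}. They assume that the exponent $4/3$ is optimal for \nnn{}, and Theorem~\ref{thm:ndn} refutes this assumption. For $d=n^x$, our algorithms beat the first bound when $x>15/16$ and the second when $x>11/12$. The reductions themselves are not affected.

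\subsection{Open Problems for Future Work}

For \ndn{} with $d>\sqrt n$, a polynomial gap to the lower bound $\Omega(n)$ remains. Is there a constant $x>1/2$ such that $n^{1+o(1)}$ rounds suffice for $d=n^x$, over all semirings of polynomial size? For \dnd{}, it would be interesting to go below $d^{5/4}$. It would also be good to remove the factor $n^\eps$, which hides our improvement when $d=n^{o(1)}$.

\section{Preliminaries}

We fix the model and collect the standard facts that we need. Logarithms are in base two, and $[n]=\{1,\dots,n\}$.

\subsection{Model and Problem Definitions}

\subparagraph{Computation and communication.}
There are $n$ machines that work in synchronous rounds. In one round a machine may send at most one $O(\log n)$-bit word and receive at most one. Only rounds are counted; memory and local computation are unlimited.

\subparagraph{Problem.}
In $\langle n_1,n_2,n_3\rangle$ we compute $X=AB$ for an $n_1\times n_2$ matrix $A$ and an $n_2\times n_3$ matrix $B$ over a semiring $(\cS,+,\cdot)$. Throughout, $|\cS|\le n^c$ for a constant $c$. The semiring may depend on $n$, and all machines know its operations. Hidden constants and $o(1)$ terms may depend on $c$ and on the fixed accuracy parameters, but not on $\cS$. We assume that $n$ is sufficiently large.

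\subparagraph{Input and output distribution.}
We call something \emph{public} if it is fixed before the input values are revealed. The assignment of input and output positions to machines is public. Each machine is assigned $O(\max\{n_1n_2,n_2n_3,n_1n_3\}/n)$ positions. This covers the distributions allowed in~\cite{GSV}.

\subsection{Observations and Toolbox}

A \emph{routing step of load $L$} is a public communication pattern in which each machine sends and receives at most $L$ words. It can be carried out in $L$ rounds by edge-coloring a bipartite multigraph, as in~\cite{GSV}. All our communication consists of routing steps.

\begin{observation}[Multicast and aggregation]\label{obs:multicast}
Suppose that each machine holds at most $L$ words and requests at most $L$ words, and that the requests are public. Then $O(\log n)$ routing steps of load $O(L)$ serve all requests. The same bound holds for adding up semiring elements, if each machine holds at most $L$ summands and is the public destination of at most $L$ sums.
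\end{observation}
\begin{proof}
Handle all words in parallel. In each step, the holder of a word and every requester that already has it forward it to distinct new requesters, as long as any remain. The number of copies doubles, and each machine sends at most $2L$ and receives at most $L$ words. For sums, first add local summands of the same sum, and then run this schedule backwards.
\end{proof}

\begin{lemma}[Steinitz lemma~\cite{GS}]\label{lem:steinitz}
Vectors in $[-1,1]^r$ whose sum is zero can be ordered so that every partial sum lies in $[-r,r]^r$.
\end{lemma}

The next fact is a direct consequence of the Berry--Esseen theorem~\cite[Section XVI.5]{Feller}.

\begin{lemma}\label{lem:clt}
Let $\Phi$ be a sum of $u$ independent random variables in $[-1,1]$, each with mean $0$ and variance $1/2$. Then $\Pr[\Phi>3]\ge 1/2-O(1/\sqrt u)$, with an absolute hidden constant.
\end{lemma}

\section{Batched Counting}\label{sec:counting}

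Let $f\colon(\{0,1\}^s)^3\to\{0,1\}$ be a public predicate. A \emph{counting instance of size $N$} consists of three $N\times N$ matrices $A,B,C$ with entries in $\{0,1\}^s$. Its output is the matrix with entries
\[
\bigl|\{j\in[N] : f(A_{ij},B_{jk},C_{ik})=1\}\bigr|,\qquad i,k\in[N].
\]
This section proves the following.

\begin{theorem}\label{thm:counting}
Fix constants $a\ge1$ and $0<\eta<1/2$. For every $s\le\log^a n$ and every real $1\le\rho\le n^{1/6}$ there are positive integers $q$ and $K$ with
\[
K^2\le q\le\rho^2,\qquad K\ge\rho\, n^{-\eta},
\]
such that the following holds for every $f$ and every integer $m$ with $\rho\le m\le n$. A group of $q^3$ machines can solve $K^2$ counting instances of size $qm$ in $O(1)$ routing steps of load $n^{o(1)}Km^2$. Inputs and outputs may follow any public distribution with $O(m^2)$ entries per machine.
\end{theorem}

For comparison, cutting these instances into $q^3$ equal subcubes would give load $K^{4/3}m^2$. If $\rho\le n^\eta$, the theorem holds trivially with $q=K=1$. From now on we assume $\rho>n^\eta$.

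\subsection{Curves from Binary Masks}\label{sec:curves}

Products of vectors are taken coordinatewise. A \emph{curve of degree $\Delta$} is a tuple of univariate polynomials of degree at most $\Delta$.

\begin{lemma}\label{lem:curves}
For every $0<\delta<1/2$ there are positive integers $h_0$ and $\Delta$ with the following property. Let $h$ be a positive multiple of $h_0$, and let $\F=\F_{2^h}$. Then there are
\begin{itemize}
\item integers $v\le2^{\delta h}$ and $\kappa$ with $(1/2-\delta)v\le\kappa\le v/2$,
\item a linear map $E\colon\F^\kappa\to\F^v$, and
\item for each $\sigma\in\F^*$, a mask $\beta_\sigma\in\{0,1\}^v$ and a linear map $D_\sigma\colon\F^v\to\F^\kappa$,
\end{itemize}
such that for all $t\in\F^v$ and $y\in\F^\kappa$ some curve $\gamma$ of degree $\Delta$ over $\F$ satisfies
\begin{equation}\label{eq:curve}
\gamma(0)=y,\qquad \gamma(\sigma)=D_\sigma(t+\beta_\sigma\cdot Ey)\quad\text{for all }\sigma\in\F^*.
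\end{equation}
\end{lemma}

\begin{proof}
Choose $u\ge2$ so large that the probability in Lemma~\ref{lem:clt} is at least $1/2-\delta$. Choose distinct primes $b_1,\dots,b_u\ge u/\delta$ and an integer $J$ with $2^J\ge16u$. Put $h_0=Jb_1\cdots b_u$ and $\Delta=2^{J-1}$. Given $h$, let
\[
h_i=h/b_i,\qquad N_i=2^{h_i}-1,\qquad \Gamma=\Z_{N_1}\times\dots\times\Z_{N_u},\qquad v=|\Gamma|.
\]
Then $v\le2^{h_1+\dots+h_u}\le2^{\delta h}$. Also $h_i\ge J$, so $N_i\ge15u$. For $j\in[h]$ let $\chi_j=(2^{h-j},\dots,2^{h-j})\in\Gamma$.

\subparagraph{Step 1: Separating the shifts.}
For $r\in\Gamma$ define
\[
\Phi(r)=\sum_{i=1}^u\cos(2\pi r_i/N_i),\qquad\text{and let}\qquad R=\{r\in\Gamma:\Phi(r)>3\}.
\]
For a uniformly random $r$, the $u$ terms are independent, with mean $0$ and variance $1/2$. Hence $\kappa:=|R|\ge(1/2-\delta)v$. We claim that for all $r\in R$,
\begin{equation}\label{eq:signs}
\Phi(r+\chi_1)<0,\qquad\text{and}\qquad \Phi(r+\chi_j)>0\quad\text{for }J<j\le h.
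\end{equation}
Let $j_i\in[h_i]$ be congruent to $j$ modulo $h_i$. Adding $\chi_j$ turns the $i$th angle by $2\pi\cdot2^{h_i-j_i}/N_i$.

For $j=1$ this angle is $\pi+\pi/N_i$. Thus $\Phi(r+\chi_1)\le-\Phi(r)+\pi/15<0$. In particular $R+\chi_1$ is disjoint from $R$, and $\kappa\le v/2$.

Now let $J<j\le h$. Suppose that $j_i\le J$ and $j_{i'}\le J$ for two distinct indices $i,i'$. These two numbers are congruent modulo $\gcd(h_i,h_{i'})=h/(b_ib_{i'})\ge J$, so they are equal. Then $j\equiv j_i$ modulo $\operatorname{lcm}(h_i,h_{i'})=h$, which contradicts $J<j\le h$. So at most one index has $j_i\le J$, and its cosine changes by at most $2$. Every other angle turns by at most $2\pi2^{-J}<1/u$. Therefore $\Phi(r+\chi_j)\ge\Phi(r)-3>0$, and \eqref{eq:signs} follows.

\subparagraph{Step 2: The maps.}
Each $\F_{2^{h_i}}$ is a subfield of $\F$. Identify $\F^v$ with the functions from $\prod_i\F_{2^{h_i}}^*$ to $\F$. The monomials $e_r(\zeta)=\prod_i\zeta_i^{r_i}$, for $r\in\Gamma$, form a basis of this space, and $e_re_{r'}=e_{r+r'}$. Index $\F^\kappa$ by $R$, and set $y_r=0$ for $r\notin R$. Let
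\[
Ey=\sum_{r\in R}y_re_r,
\]
and let $(Dt)_r$, for $r\in R$, be the coefficient of $e_{r+\chi_1}$ in $t$. With $\Tr$ denoting the trace from $\F$ to $\F_2$, define
\[
D_\sigma=\sigma^\Delta D,\qquad \beta_\sigma(\zeta)=\Tr\bigl(\sigma^{-2^J}\zeta_1\cdots\zeta_u\bigr)\in\{0,1\}.
\]
Expanding the trace gives $\beta_\sigma=\sum_{j=1}^h\sigma^{-2^{h+J-j}}e_{\chi_j}$. For $j\le J$ the coefficient equals $\sigma^{-2^{J-j}}$. By \eqref{eq:signs}, the terms with $j>J$ contribute nothing to $D(\beta_\sigma\cdot Ey)$. Hence
\[
\bigl(D_\sigma(t+\beta_\sigma\cdot Ey)\bigr)_r=\sigma^\Delta(Dt)_r+\sum_{j=1}^J\sigma^{\Delta-2^{J-j}}\,y_{r+\chi_1-\chi_j}.
\]
The right-hand side is a polynomial in $\sigma$ of degree at most $\Delta$. Its constant term comes from $j=1$, and it equals $y_r$.
\end{proof}

\subsection{Choice of Parameters}\label{sec:parameters}

Apply Lemma~\ref{lem:curves} with $\delta=\eta/(2a+4)$. Let $h$ be the largest multiple of $h_0$ with $2^{\delta h}\le\sqrt{\log n}$. Then
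\[
h=\frac{\log\log n}{2\delta}-O(1),\qquad Q:=|\F|=2^h=\log^{O(1)}n.
\]
The space $\F^v$ supplied by the lemma has at most $Q^{\sqrt{\log n}}=n^{o(1)}$ elements.

Take the direct sum of as many copies of this construction as possible, subject to the total space having at most $\rho^2$ elements. There is at least one copy, since $\rho>n^\eta$. All copies use the same $\sigma$, so \eqref{eq:curve} and the bounds on $\kappa/v$ continue to hold. From now on $v,\kappa,E,D_\sigma,\beta_\sigma$ refer to the direct sum. Put
\[
\cR=\F^v,\qquad q=|\cR|.
\]
Then $\rho^2n^{-o(1)}\le q\le\rho^2$ and $\kappa\le(\log n)/h$.

Let $\theta=\lceil\log(8s\kappa\Delta)\rceil$. We have $\theta\le(a+1)\log\log n+O(1)$, so $\theta/h\le2(a+1)\delta+o(1)<1/2$. Fix an additive subgroup $Y\subseteq\F$ with $2^{h-\theta}$ elements. The set of \emph{labels} is
\[
\Lambda=Y^\kappa,\qquad K=|\Lambda|.
\]
Since $\kappa\le v/2$, we have $K^2\le q$. In the other direction,
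\[
\log K\ge(1-\theta/h)(1/2-\delta)\log q\ge(1/2-\eta/2-o(1))\log q.
\]
As $q\le n^{1/3}$, this gives $K\ge\rho n^{-\eta}$. So $q$ and $K$ are as required in Theorem~\ref{thm:counting}. We also record that
\begin{equation}\label{eq:degree}
(3s+1)\,\kappa\,|Y|\,\Delta\le Q/2\le Q-2.
\end{equation}

\subsection{Placement}\label{sec:placement}

Under coordinatewise operations, $\cR$ is a ring of characteristic two. Squaring is an additive bijection of $\cR$, and $\beta_\sigma^2=\beta_\sigma$. We write $\bar x=Ex$ for $x\in\Lambda$.

Index the $K^2$ instances by pairs $(x,y)\in\Lambda^2$, and write $z=x+y\in\Lambda$. Cut each matrix into $q\times q$ blocks of size $m\times m$, with block rows and block columns indexed by $\cR$. A \emph{task} is a tuple $\tau=(x,y,i,j,k)\in\Lambda^2\times\cR^3$. It involves the blocks $A_{ij}$, $B_{jk}$, and $C_{ik}$ of instance $(x,y)$.

Index the machines by $p=(p_1,p_2,p_3)\in\cR^3$, and call the elements $\sigma\in\F^*$ \emph{times}. At time $\sigma$, with $\beta=\beta_\sigma$, we place task $\tau$ at the machine
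\begin{equation}\label{eq:place}
p_1=i+j+\beta\bar x,\qquad
p_2=j+k+\beta\bar y,\qquad
p_3=\bar y(i+j)+\bar x(j+k)+j^2+\beta\bar x\bar y.
\end{equation}

Each block gets a \emph{key} and a label, neither of which depends on time. At each time, each machine \emph{subscribes} to some keys of each of the types $A,B,C$, and it has one \emph{probe} for each type. Table~\ref{tab:keys} gives the definitions.

\begin{table}[ht]
\centering
\caption{Keys and labels of the blocks of instance $(x,y)$, and subscriptions and probes of machine $p$ at time $\sigma$. In the fourth column, $g$ ranges over $\Lambda$.}
\label{tab:keys}
\begin{tabular}{lllll}
\toprule
Block & Key & Label & Subscriptions of $p$ & Probe\\
\midrule
$A_{ij}$ & $(x,\ i+j,\ \bar y(i+j)+j^2)$ & $y$ & $(g,\ p_1+\beta\bar g,\ p_3+\bar gp_2)$ & $p_2$\\
$B_{jk}$ & $(y,\ j+k,\ \bar x(j+k)+j^2)$ & $x$ & $(g,\ p_2+\beta\bar g,\ p_3+\bar gp_1)$ & $p_1$\\
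$C_{ik}$ & $(z,\ i+k,\ \bar x(i+k)+i^2)$ & $x$ & $(g,\ p_1+p_2+\beta\bar g,\ p_3+\bar gp_1+p_1^2)$ & $p_1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:placement}
The following hold for each of the three types.
\begin{enumerate}
\item For every key in $\Lambda\times\cR^2$ and every label in $\Lambda$, exactly one block has this key and this label.
\item At each time, every machine subscribes to $K$ keys, and every key has $q$ subscribers.
\item Consider a task and its block of this type, and let $\ell$ be the label of the block. At every time $\sigma$, the machine of the task subscribes to the key of the block. Its probe equals $t+\beta_\sigma\cdot E\ell$, where $t$ depends on the task but not on $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The label and the first component of the key determine $x$ and $y$. The other two components then determine the sum of the two block indices and the square of one of them. Squaring is a bijection, so there is exactly one solution.

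(2) A machine has one subscription for each $g\in\Lambda$. Given a key, the probe of a subscriber can be chosen freely, and it determines the other two coordinates of $p$.

(3) The claim about probes is immediate from \eqref{eq:place}. For types $A$ and $B$ take $g=x$ and $g=y$, respectively. Then
\begin{align*}
p_1+\beta\bar x&=i+j, & p_3+\bar xp_2&=\bar y(i+j)+j^2,\\
p_2+\beta\bar y&=j+k, & p_3+\bar yp_1&=\bar x(j+k)+j^2.
\end{align*}
For type $C$ take $g=z$. Since $\bar z=\bar x+\bar y$, we have $p_1+p_2+\beta\bar z=i+k$. Since $\beta^2=\beta$, we have $p_1^2=i^2+j^2+\beta\bar x^2$. Therefore
\[
p_3+\bar zp_1+p_1^2=(\bar y+\bar z)(i+j)+\bar x(j+k)+i^2+\beta\bar x(\bar y+\bar z+\bar x)=\bar x(i+k)+i^2.\qedhere
\]
\end{proof}

\subsection{Polynomial Encoding}\label{sec:encoding}

Let $w=\lceil2\log n\rceil+1$. Every count is at most $qm\le n^2<2^w$, so it suffices to compute the counts modulo $2^w$.

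Let $\cO$ be the quotient of the univariate polynomial ring over $\Z/2^w\Z$ by a monic polynomial of degree $h$ that is irreducible modulo $2$. This is a Galois ring. It contains $\Z/2^w\Z$, and $\cO/2\cO\cong\F$. Every element that is nonzero modulo $2$ is a unit, and an element takes $wh$ bits. Fix a lift $t\mapsto\tilde t$ from $\F$ to $\cO$ with $\tilde0=0$. Apply it to vectors coordinatewise and to curves coefficientwise.

\subparagraph{Interpolation.}
The differences of distinct lifts are units. By Lagrange interpolation there are $\lambda_\sigma\in\cO$ such that
\begin{equation}\label{eq:interpolation}
\sum_{\sigma\in\F^*}\lambda_\sigma P(\tilde\sigma)=P(0)
\end{equation}
for every polynomial $P$ over $\cO$ of degree at most $Q-2$. For each label $\ell\in\Lambda$ define
\[
L_\ell(T_1,\dots,T_\kappa)=\prod_{r=1}^\kappa\ \prod_{t\in Y\setminus\{\ell_r\}}\frac{T_r-\tilde t}{\tilde\ell_r-\tilde t}.
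\]
This polynomial has total degree less than $\kappa|Y|$. It equals $1$ at $\tilde\ell$ and $0$ at the lift of every other label.

\subparagraph{Jets.}
For a polynomial $G$ over $\cO$ in $\kappa$ variables and a point $\xi\in\cO^\kappa$, write $G(\xi+T)=\sum_\alpha G^{[\alpha]}(\xi)T^\alpha$, where $\alpha$ ranges over multi-indices. The \emph{jet} of $G$ at $\xi$ is the list of coefficients $G^{[\alpha]}(\xi)$ with $|\alpha|<w$. Since $2^w=0$ in $\cO$,
\begin{equation}\label{eq:jet}
G(\xi')=\sum_{|\alpha|<w}G^{[\alpha]}(\xi)\,(\xi'-\xi)^\alpha\qquad\text{whenever }\xi'\equiv\xi\pmod 2.
\end{equation}
So one jet determines $G$ on a whole residue class modulo $2$. Since $\kappa\le(\log n)/h$ and $w=O(\log n)$, the number of coefficients in a jet is at most
\begin{equation}\label{eq:jetsize}
\binom{w+\kappa}{\kappa}\le 2^{O((\log n)(\log h)/h)}=n^{o(1)}.
\end{equation}

\subparagraph{Bundles.}
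Fix a type, a key, and a position in $[m]^2$. The entries at this position in the $K$ blocks with this key form a \emph{bundle}. By Lemma~\ref{lem:placement}(1), it has one entry for each label. Its \emph{encoding} is the $s$-tuple of polynomials
\[
G=\sum_{\ell\in\Lambda}(\text{entry with label }\ell)\cdot L_\ell,
\]
where entries are read as vectors in $\{0,1\}^s\subseteq\cO^s$. Thus $G(\tilde\ell)$ is the entry with label $\ell$.

\subsection{Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
Let $F$ be the multilinear integer polynomial in $3s$ variables that agrees with $f$ on binary inputs. Its degree is at most $3s$.

At time $\sigma$, the \emph{anchor} of a machine for a given type is the lift of $D_\sigma(\text{probe})$. It is a public point of $\cO^\kappa$. For each task $\tau$, Lemma~\ref{lem:placement}(3) and \eqref{eq:curve} give three curves over $\F$. Lift them to public curves $\gamma^A_\tau,\gamma^B_\tau,\gamma^C_\tau$ of degree $\Delta$ over $\cO$. Each of them has two properties:
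\begin{enumerate}
\item[(i)] its value at $0$ is the lifted label of the corresponding block of $\tau$;
\item[(ii)] its value at $\tilde\sigma$ is congruent modulo $2$ to the corresponding anchor of the machine of $\tau$ at time $\sigma$.
\end{enumerate}

For a task $\tau$ and $i',j',k'\in[m]$, let $G^A,G^B,G^C$ encode the bundles that contain the entries $(i',j')$, $(j',k')$, and $(i',k')$ of the three blocks of $\tau$. Define the univariate polynomial
\[
\Psi_{\tau,i',j',k'}=F\bigl(G^A\circ\gamma_\tau^A,\ G^B\circ\gamma_\tau^B,\ G^C\circ\gamma_\tau^C\bigr).
\]
Its degree is at most $3s\kappa|Y|\Delta$. By (i), its value at $0$ is $f$ applied to these three entries.

\subparagraph{Step 1: Gathering.}
There are $Kq^2m^2$ bundles of each type. Assign them evenly to the $q^3$ machines, which we call their \emph{hosts}. Since $m^2\ge\rho^2\ge q$, a machine hosts at most $2Km^2/q$ bundles of each type. These contain at most $2K^2m^2/q\le2m^2$ entries. One routing step delivers all entries to their hosts.

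\subparagraph{Step 2: Encoding.}
For every bundle, every time $\sigma$, and every subscriber to the key of the bundle at that time, the host sends the jets of the encoding at the subscriber's anchor.

\subparagraph{Step 3: Local evaluation.}
Fix a machine $p$ and a time $\sigma$, and let $\tau$ be a task placed at $p$ at this time. By Lemma~\ref{lem:placement}(3), machine $p$ has received the jets of all bundles that contain entries of the blocks of $\tau$. By (ii) and \eqref{eq:jet}, it can compute $\Psi_{\tau,i',j',k'}(\tilde\sigma)$ for all $i',j',k'$.

Let $\xi_{\sigma,p}$ be its anchor of type $C$. For each $C$-key to which it subscribes, each position $(i',k')$, and each $\alpha$ with $|\alpha|<w$, it computes
\[
\mu_{\sigma,p,\alpha}=\sum_{\tau}\ \sum_{j'\in[m]}\Psi_{\tau,i',j',k'}(\tilde\sigma)\,\bigl(\gamma^C_\tau(\tilde\sigma)-\xi_{\sigma,p}\bigr)^\alpha.
\]
Here $\tau$ ranges over the tasks that are placed at $p$ at time $\sigma$ and whose $C$-block has this key. The machine sends these values to the host of the $C$-bundle with this key and position.

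\subparagraph{Step 4: Decoding.}
Fix a $C$-bundle with position $(i',k')$, and let $\mathcal T$ be the set of all tasks whose $C$-block has its key. For each label $\ell$, the host computes
\[
N_\ell=\sum_{\sigma\in\F^*}\lambda_\sigma\sum_{p}\ \sum_{|\alpha|<w}L_\ell^{[\alpha]}(\xi_{\sigma,p})\,\mu_{\sigma,p,\alpha},
\]
where $p$ ranges over the subscribers to the key at time $\sigma$. At each time, every task in $\mathcal T$ is placed at exactly one of these subscribers. So (ii) and \eqref{eq:jet} give
\[
N_\ell=\sum_{\tau\in\mathcal T}\ \sum_{j'\in[m]}\ \sum_{\sigma\in\F^*}\lambda_\sigma\,\Psi_{\tau,i',j',k'}(\tilde\sigma)\,L_\ell\bigl(\gamma^C_\tau(\tilde\sigma)\bigr).
\]
By \eqref{eq:degree}, the polynomial $\Psi_{\tau,i',j',k'}\cdot(L_\ell\circ\gamma_\tau^C)$ has degree at most $Q-2$. Hence \eqref{eq:interpolation} yields
\[
N_\ell=\sum_{\tau\in\mathcal T}\ \sum_{j'\in[m]}\Psi_{\tau,i',j',k'}(0)\,L_\ell\bigl(\gamma^C_\tau(0)\bigr).
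\]
By (i), the last factor is $1$ if the $C$-block of $\tau$ has label $\ell$, and $0$ otherwise. Only one block has the given key and the label $\ell$, and its tasks run through all $j\in\cR$. Thus $N_\ell$ is the required count for entry $(i',k')$ of that block, modulo $2^w$. A final routing step delivers the counts to their destinations.

\subparagraph{Load.}
The first and last routing steps have load $O(m^2)$. For Step~2, fix a time and use Lemma~\ref{lem:placement}(2). A host sends $s$ jets to each of $q$ subscribers, for each of its $O(Km^2/q)$ bundles. A subscriber receives $s$ jets for each of $3Km^2$ bundles. Over all times, each machine therefore sends and receives $O(QsKm^2)$ jets. By \eqref{eq:jetsize} this is $n^{o(1)}Km^2$ words. Step~3 uses the same pattern in reverse, for type $C$ only.
\end{proof}

\section{From Counting to Semiring Multiplication}

\subsection{Sums in a Commutative Monoid}\label{sec:monoid}

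In this subsection $(M,+)$ is a known commutative monoid, and $x_1,\dots,x_N\in M$ are unknown. Let $\ell\ge1$ be an integer with $|M|\le2^\ell$ and $N\le2^\ell$. A \emph{counting query} specifies a set $U\subseteq[N]\times M$ and returns the number of indices $j$ with $(j,x_j)\in U$.

\begin{theorem}\label{thm:monoid}
There is a deterministic adaptive strategy that determines $x_1+\dots+x_N$ with $O(\ell^{12})$ counting queries.
\end{theorem}

We need two lemmas. For a sequence $G=(g_1,\dots,g_r)$ in $M$, write $\Sigma G=g_1+\dots+g_r$. Say that $G$ \emph{spans} $x\in M$ if there are $P,P'\subseteq[r]$ with
\begin{equation}\label{eq:span}
x+\sum_{i\in P}g_i=\sum_{i\in P'}g_i.
\end{equation}
In this case fix one such pair, and let $\partial(x)=\mathbf 1_{P'}-\mathbf 1_P\in\{-1,0,1\}^r$. Adding the elements outside $P'$ to both sides of \eqref{eq:span} shows that $\Sigma G=x+x'$ for some $x'\in M$.

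\begin{lemma}\label{lem:span}
If $x,g_1,\dots,g_r$ are independent samples from one distribution on $M$, then $(g_1,\dots,g_r)$ fails to span $x$ with probability at most $\ell/(r+1)$.
\end{lemma}
\begin{proof}
In any sequence, at most $\ell$ terms are not spanned by the other terms. Indeed, among any $\ell+1$ positions, two distinct subsets have the same sum. A term that lies in only one of these subsets is spanned by the others. The claim follows because the $r+1$ samples are exchangeable.
\end{proof}

The next lemma says that a reserve of $r+1$ copies of $G$ makes spanned elements behave like integer vectors.

\begin{lemma}\label{lem:exchange}
Let $G$ have length $r$. Let $W$ and $W'$ be finite sequences of elements spanned by $G$, with $\sum_{x\in W}\partial(x)=\sum_{x\in W'}\partial(x)$. Then
\[
(r+1)\Sigma G+\Sigma W=(r+1)\Sigma G+\Sigma W'.
\]
\end{lemma}
\begin{proof}
For a nonnegative integer vector $t$, write $t\cdot G=\sum_it_ig_i$. If all coordinates of $t$ are at least $1$ and $G$ spans $x$, then \eqref{eq:span} gives
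\begin{equation}\label{eq:moves}
x+t\cdot G=(t+\partial(x))\cdot G\qquad\text{and}\qquad t\cdot G=x+(t-\partial(x))\cdot G.
\end{equation}
The vectors $\partial(x)$ for $x\in W$ and $-\partial(x)$ for $x\in W'$ sum to zero. Order them as in Lemma~\ref{lem:steinitz}. Start from the expression $t\cdot G+\Sigma W$ with $t=(r+1,\dots,r+1)$, and process the terms in this order. For a term of $W$, remove it from the expression by the first identity in \eqref{eq:moves}. For a term of $W'$, insert it by the second. The coordinates of $t$ never drop below $1$, so each step preserves the value. At the end $t$ has its initial value again, and $W$ has been replaced by $W'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monoid}]
Let $r=8\ell$, $r'=4\ell r(r+1)$, and $u=r+r(r+1)r'=O(\ell^5)$.

\subparagraph{Good sequences.}
Let $V\subseteq M$ be nonempty. Read a sequence $Z\in V^u$ as a head $G=(g_1,\dots,g_r)$ followed by $r(r+1)$ segments of length $r'$, with $r+1$ segments assigned to each $g_i$. Call $Z$ \emph{good} if $G$ spans at least half of $V$, and each $g_i$ is spanned by each of its segments. For a good $Z$, each segment supplies one copy of its $g_i$, so
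\begin{equation}\label{eq:reserve}
\Sigma Z=(r+1)\Sigma G+e'\qquad\text{for some }e'\in M.
\end{equation}
Suppose that $Z$ is uniformly random in $V^u$. By Lemma~\ref{lem:span} and Markov's inequality, the first condition fails with probability at most $2\ell/(r+1)<1/4$. By a union bound, the second fails with probability at most $r(r+1)\ell/(r'+1)<1/4$. Thus $Z$ is good with probability at least $1/2$.

\subparagraph{State.}
The strategy maintains a set $I\subseteq[N]$ of indices that it has drawn, a set $V\subseteq M$, and an element $e\in M$. An index $j$ is \emph{open} if $j\notin I$ and $x_j\in V$. The invariant is that $e$ is the sum of $x_j$ over the indices that are not open. Initially $I=\emptyset$, $V=M$, and $e=0$. Counting queries can be restricted to open indices. We run phases until $V$ is empty, and then $e$ is the answer.

\subparagraph{Drawing a good sequence.}
A phase tries to build a good sequence, one term at a time, from the values at open indices. For a prefix $Z'$, let $\phi(Z')$ be the probability that a uniformly random completion in $V^u$ is good. We maintain $\phi(Z')\ge1/2-|Z'|/(4u)$. For the current prefix, define
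\[
V^+=\{g\in V:\phi(Z',g)\ge\phi(Z')-1/(4u)\}.
\]
The average of $\phi(Z',g)$ over $g\in V$ is $\phi(Z')$. Hence $\phi(Z')\le|V^+|/|V|+\phi(Z')-1/(4u)$, that is, $|V^+|\ge|V|/(4u)$.

Ask whether some open index has its value in $V^+$. If not, remove $V^+$ from $V$ and end the phase; this does not change the set of open indices. Otherwise find such an index $j$ and its value by binary search, with $O(\ell)$ queries. Append $x_j$ to $Z'$, put $j$ in $I$, and add $x_j$ to $e$.

\subparagraph{Absorbing the spanned values.}
If all $u$ draws succeed, the resulting sequence $Z$ has $\phi(Z)\ge1/4$, so it is good. Let $H\subseteq V$ be the set of values spanned by its head $G$. Let $W$ be the unknown sequence of values at the open indices $j$ with $x_j\in H$.

With $2r$ queries we learn $\sum_{x\in W}\partial(x)$. Choose any sequence $W'$ of at most $N$ elements of $H$ with the same vector sum. One exists, since $W$ is such a sequence. All terms of $Z$ have been added to $e$, so \eqref{eq:reserve} and Lemma~\ref{lem:exchange} give $e+\Sigma W=e+\Sigma W'$. Replace $e$ by $e+\Sigma W'$, remove $H$ from $V$, and end the phase. The invariant is preserved.

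\subparagraph{Number of queries.}
Every phase removes at least a $1/(4u)$ fraction of $V$. So there are $O(u\ell)$ phases, each with $O(u\ell)$ queries.
\end{proof}

\subsection{Upper Bound for General Shapes}

\begin{theorem}\label{thm:general}
Fix $\eps>0$, and let $\cS$ be a semiring with $n^{O(1)}$ elements. Let $n_1,n_2,n_3\le n$, let $1\le\rho\le n^{1/6}$, and put
\[
m=\Bigl(\frac{n_1n_2n_3}{n\rho^2}\Bigr)^{1/3}.
\]
Suppose that $\rho\le m$ and $\rho^2m\le\min\{n_1,n_2,n_3\}$. Then $\langle n_1,n_2,n_3\rangle$ over $\cS$ can be solved deterministically in $O(n^\eps\rho m^2)$ rounds in the low-bandwidth model.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:counting} with $a=14$, $s=\lfloor\log^{14}n\rfloor$, and $\eta=\min\{\eps/2,1/4\}$ to obtain $q$ and $K$. Put $m'=\lceil m\rceil$, so that $\rho\le m'\le n$.

\subparagraph{Step 1: One batch.}
We first show how $q^3$ machines compute $K^2$ semiring products of size $qm'\times qm'$, with $O(m^2)$ input and output entries per machine.

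For each output entry $(i,k)$ of each product, run the strategy of Theorem~\ref{thm:monoid} on the summands $x_j=A_{ij}B_{jk}$ in the monoid $(\cS,+)$. We can take $\ell=O(\log n)$. Pad all runs to the same number of queries. The owner of entry $(i,k)$ stores the list of answers received so far as $C_{ik}$. This list has $O(\log^{13}n)\le s$ bits, and it determines the next query $U(C_{ik})$. Append the column index $j$ to each entry $A_{ij}$.

The condition $(j,A_{ij}B_{jk})\in U(C_{ik})$ is now a single public predicate of three $s$-bit strings. So one application of Theorem~\ref{thm:counting} answers the next query for all entries at once. After $O(\log^{12}n)$ applications, every owner knows its sum. The batch takes polylogarithmically many routing steps of load $n^{o(1)}Km^2$.

\subparagraph{Step 2: Tiling.}
Pad $A$ and $B$ with zeros and cut them into square tiles of side $qm'$. Since $qm'\le2\rho^2m\le2n_i$, we have $\lceil n_i/(qm')\rceil\le2n_i/(qm')$ for each $i$. The number of tile products is therefore at most
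\[
\frac{8n_1n_2n_3}{(qm')^3}\le\frac{8n\rho^2}{q^3}.
\]
As $q^3\le\rho^6\le n$, we can form $\lfloor n/q^3\rfloor\ge n/(2q^3)$ disjoint groups of $q^3$ machines. In one \emph{pass}, each group computes a batch of $K^2$ tile products. Hence $O(\rho^2/K^2)$ passes suffice.

\subparagraph{Step 3: Distribution and aggregation.}
We have $n_1n_2/n=\rho^2m^3/n_3\le m^2$, and likewise for the other two pairs of dimensions. So each machine is assigned $O(m^2)$ positions of the original problem. A batch has $O(K^2q^2m^2)$ input and output entries, which is $O(m^2)$ per machine because $K^2\le q$. By Observation~\ref{obs:multicast}, $O(\log n)$ routing steps of load $O(m^2)$ deliver the tiles of a pass and add its results into $X$.

In total we use $n^{o(1)}Km^2\cdot\rho^2/K^2\le n^{\eta+o(1)}\rho m^2=O(n^\eps\rho m^2)$ rounds.
\end{proof}

\section{\texorpdfstring{\boldmath\ndn{}}{<n,d,n>} Multiplication}

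\begin{theorem}\label{thm:ndn}
Fix $\eps>0$, and let $\sqrt n\le d\le n$. In the low-bandwidth model, \ndn{} over any semiring with $n^{O(1)}$ elements can be solved deterministically in
\[
O\bigl(n^\eps\,(d^{1/2}n^{3/4}+d^{2/3}n^{11/18})\bigr)
\]
rounds. In particular, \nnn{} can be solved in $O(n^{23/18+\eps})$ rounds.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:general} with $\rho=\min\{n^{1/6},(d^2/n)^{1/4}\}\ge1$. Here $m=(nd/\rho^2)^{1/3}$. From $\rho^2\le d/\sqrt n$ we get $m\ge\sqrt n\ge\rho$ and $\rho^2m=(\rho^4nd)^{1/3}\le d$. Finally,
\[
\rho m^2=(nd)^{2/3}\rho^{-1/3}=\max\{d^{2/3}n^{11/18},\ d^{1/2}n^{3/4}\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:clique}
Fix $\eps>0$. In the congested clique, the following can be computed deterministically in $O(n^{5/18+\eps})$ rounds:
\begin{enumerate}
\item the product of two $n\times n$ matrices over any semiring with $n^{O(1)}$ elements;
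\item all exact distances in a directed $n$-node graph with nonnegative integer weights of size $n^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A routing step of load $L$ splits into $\lceil L/n\rceil$ steps of load $n$. Each of these takes $O(1)$ rounds in the congested clique~\cite{Lenzen}. For $d=n$ we have $\rho=n^{1/6}$ and $m=n^{5/9}$. The load bounds used in the proof of Theorem~\ref{thm:general} are then at least $m^2\ge n$. So the round bound is divided by $n$, which proves the first claim.

For the second claim, let $W$ be a known upper bound on the weights, with $W=n^{O(1)}$. Use the min-plus semiring on $\{0,\dots,nW\}\cup\{\infty\}$, in which sums above $nW$ become $\infty$. Square the weight matrix, with zeros on the diagonal, $\lceil\log n\rceil$ times. Applying the first claim with $\eps/2$ absorbs the logarithmic factor.
\end{proof}

\section{\texorpdfstring{\boldmath\dnd{}}{<d,n,d>} Multiplication}

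\begin{theorem}\label{thm:dnd}
Fix $\eps>0$, and let $1\le d\le n$. In the low-bandwidth model, \dnd{} over any semiring with $n^{O(1)}$ elements can be solved deterministically in
\[
O\bigl(n^\eps\,(d^{5/4}+d^{4/3}n^{-1/18})\bigr)
\]
rounds.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:general} with $\rho=\min\{n^{1/6},d^{1/4}\}$. Here $m=(d/\rho)^{2/3}\ge\sqrt d\ge\rho$ and $\rho^2m=\rho^{4/3}d^{2/3}\le d$. Finally,
\[
\rho m^2=d^{4/3}\rho^{-1/3}=\max\{d^{4/3}n^{-1/18},\ d^{5/4}\}.\qedhere
\]
\end{proof}

\end{document}
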